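\documentclass[paper=a4,fontsize=11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.2cm,right=2.2cm,top=2.8cm,bottom=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{On the Divergence of the Policy Iteration Controllers for a Linear-Quadratic Problem with a Quadratic Initial Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Policy iteration (PI) for undiscounted control-affine problems is known to converge under hypotheses that include uniform bounds on the derivatives of the iterates. It has been suggested that, for analytic problems, convergence near the equilibrium extends to the whole domain. We show that analyticity guarantees neither these bounds nor the convergence of the controllers. The example is a linear-quadratic problem with three states and two inputs. For a non-empty open set of parameters in an explicit four-parameter family of quadratic initial feedbacks, all controllers are real analytic and globally stabilizing, and they converge doubly exponentially near the origin. Nevertheless, on every neighborhood of a certain point, the $L^q$-norm of the $s$-th controller eventually exceeds a tower of $s$ exponentials, for each $1<q\le\infty$. The proof uses a reflection symmetry of the family and follows a sign change of the feedback gain that reproduces itself at every iteration. The result concerns the controllers. It does not decide whether the values converge to the optimum everywhere.
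\end{abstract}

\noindent\textbf{\textit{MSC---}} 49L20, 49N35, 49N10, 49M15

\section{Introduction}
Many methods for computing an optimal feedback are discretizations of PI, so their analysis starts from the behavior of the exact iteration. Consider the optimal control problem
\begin{equation}\tag{OCP}\label{eq:OCP}
v^*(x)=\inf_{\mathbf u}\int_0^\infty\bigl[h(\mathbf x)+\langle\mathbf u,R\mathbf u\rangle\bigr]\dd t,
\qquad \dot{\mathbf x}=f(\mathbf x)+g(\mathbf x)\mathbf u,\quad \mathbf x(0)=x\in\R^N,
\end{equation}
with smooth data, $f(0)=0$, and positive-definite $h$ and $R$. We call a smooth controller $u$ \emph{admissible} if $u(0)=0$, every closed-loop trajectory tends to the origin, and the origin is locally exponentially stable. Given an admissible $u_s$, PI computes its value function (VF) $v_s$ from the generalized Hamilton--Jacobi--Bellman (GHJB) equation
\begin{equation}\label{eq:GHJB}
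\langle f+gu_s,\nabla v_s\rangle+h+\langle u_s,Ru_s\rangle=0,\qquad v_s(0)=0,
\end{equation}
and then sets
\begin{equation}\label{eq:update}
u_{s+1}=-\tfrac12R^{-1}g^\top\nabla v_s .
\end{equation}
In continuous time, this scheme was studied by Leake and Liu \cite{LL} and by Saridis and Lee \cite{SL}, and it underlies the Galerkin method of \cite{BSW}. For a linear-quadratic problem and a \emph{linear} initial feedback, it is Kleinman's algorithm, which converges from every stabilizing gain \cite{Kl}.

Ehring, Azmi and Haasdonk \cite{EAH} proved that the iteration is well defined for smooth data. They also proved that $u_s$ tends locally uniformly to the optimal controller $u^*$, assuming in particular that
\begin{equation}\label{eq:bounds}
\sup_{s}\,\max_{x\in\mathcal K}\bigl(\|\nabla v_s(x)\|+\|\nabla^2v_s(x)\|\bigr)<\infty
\qquad\text{for all compact sets }\mathcal K
\end{equation}
\cite[Theorems 4.4 and 4.5]{EAH}. In their experiments, PI is accurate on larger sets than their theory covers. They propose analyticity, together with the identity theorem, as the reason. This leads to two questions for problems in which the data, $u_0$ and $v^*$ are all real analytic:
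\begin{itemize}
\item[1.] Do the bounds \eqref{eq:bounds} hold automatically?
\item[2.] If the controllers converge near the origin, do they converge locally uniformly wherever they are analytic and stabilizing?
\end{itemize}

We answer both questions negatively. Write $x=(y,z)$ with $y=(y_1,y_2)\in\R^2$ and $z\in\R$, and write $u=(u^1,u^2)$. Take a double integrator and a decoupled single integrator with unit weights:
\begin{equation}\label{eq:LQ}
\dot y_1=y_2,\qquad \dot y_2=u^1,\qquad \dot z=u^2,\qquad h(x)=\|x\|^2,\qquad R=\mathrm{Id}.
\end{equation}
The solution of this problem is
\[
v^*=V^*(y)+z^2,\qquad V^*(y)=\sqrt3\,y_1^2+2y_1y_2+\sqrt3\,y_2^2,\qquad u^*=-\bigl(y_1+\sqrt3\,y_2,\;z\bigr).
\]
We start PI from the quadratic feedback
\begin{equation}\label{eq:u0}
u_0(y,z)=-\bigl(\alpha y_1+\beta y_2+\gamma z^2,\;\kappa(1-y_1)z\bigr).
\end{equation}
Let $T_0=1$ and $T_{s+1}=\exp(T_s)$.

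\begin{theorem}\label{thm:main}
There is a non-empty open set of parameters $(\alpha,\beta,\gamma,\kappa)\in(0,\infty)^4$, given in Assumption~\ref{as:par}, for which the PI sequence of \eqref{eq:LQ}--\eqref{eq:u0} has the following properties.
\begin{enumerate}
\item For every $s$, the controller $u_s$ is admissible, $u_s$ and $v_s$ are real analytic on $\R^3$, and $v^*\le v_{s+1}\le v_s$.
\item There are a neighborhood $U_0$ of the origin and $\omega\in(0,1)$ such that $\|v_s-v^*\|_{C^2(U_0)}=O(\omega^{2^s})$.
\item There is a point $\bar x\in\R^3$ such that, for every bounded neighborhood $U$ of $\bar x$ and every $q\in(1,\infty]$,
\[
\|u_s-u^*\|_{L^q(U)}\ge T_s\qquad\text{for all sufficiently large }s.
\]
\end{enumerate}
\end{theorem}

Thus the hypothesis \eqref{eq:bounds} and the conclusion drawn from it both fail, although the problem is strictly convex and $v^*$ is a quadratic form. No subsequence of the VFs is bounded in $H^1(U)$. The residual of $v_s$ in the Hamilton--Jacobi--Bellman equation equals $-\|u_{s+1}-u_s\|^2$, so it is unbounded in $L^1(U)$. Moreover, PI for \eqref{eq:LQ} commutes with the scaling $u\mapsto\lambda^{-1}u(\lambda\,\cdot)$. The quadratic coefficients in \eqref{eq:u0} can therefore be multiplied by any $\lambda>0$, which moves $\bar x$ to $\bar x/\lambda$. For $\lambda=0$ one recovers Kleinman's convergent algorithm.

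To our knowledge, such a divergence has not been shown before. The closest earlier results, besides \cite{EAH}, are conditional. Kundu and Kunisch \cite[Proposition 2]{KK} assume equicontinuity of the gradients and describe the verification of their hypotheses as an open issue. Lee, Park and Choi \cite{LPC} introduced nested invariant domains and obtained convergence under further conditions; see also \cite{LS}. Uniform convergence of the \emph{values} is stated in \cite[Theorem 4.4]{MZ}, and Theorem~\ref{thm:main} neither confirms nor contradicts that statement. The loss of one derivative per iteration is discussed in \cite{TTZ,EAH}. With numerical or physical viscosity, convergence rates are available \cite{TTZ,GGK}, and \cite{GGK} treats small viscosity by a Nash--Moser modification. In our example each iteration is well posed, and the damage comes from the accumulation of infinitely many steps.

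The mechanism is as follows. The plane $z=0$ is invariant, and on it PI reduces to Kleinman's algorithm. Near the plane, $u^2_s\approx-k_s(y)z$. Where the gain $k_s$ is negative, trajectories are repelled from the plane for a short time, and $|k_{s+1}|$ is exponentially large in $|k_s|$. If $k_{s+1}$ is positive there, the growth does not continue. However, close to a point where the planar trajectories of two consecutive controllers are tangent, the term that loses a derivative makes $k_{s+1}$ change sign. Kleinman's algorithm supplies a new tangency at every step, and these points accumulate at $\bar x$.

Section 2 fixes the parameters and proves Parts (1) and (2). Section 3 estimates the solution of the GHJB equation near the invariant plane. Section 4 carries out the induction and proves Part (3), and Section 5 lists what remains open. Two auxiliary lemmas are proved in the appendix.

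\section{Admissibility and convergence near the origin}
Put $\alpha_0=\alpha$ and $\beta_0=\beta$. Kleinman's algorithm for the double integrator reads
\begin{equation}\label{eq:kleinman}
\alpha_{s+1}=\frac{1+\alpha_s^2}{2\alpha_s},\qquad
\beta_{s+1}=\frac{1+2\alpha_{s+1}+\beta_s^2}{2\beta_s}.
\end{equation}
We use the notation
\[
a_s=\alpha_s-1,\qquad b_s=\beta_s-\sqrt3,\qquad
\eps_s=\beta_s-\beta_{s+1},\qquad \ell_s=\frac{\alpha_s-\alpha_{s+1}}{\eps_s},\qquad
A_s=\begin{pmatrix}0&1\\-\alpha_s&-\beta_s\end{pmatrix}.
\]

\begin{assumption}\label{as:par}
For a sufficiently small absolute constant $b_*>0$,
\[
0<b_0<b_*,\qquad 0<a_0<(b_0/8)^5,\qquad \log\kappa>\ell_0^{-10},\qquad
1-3\ell_0<\frac{\kappa}{4\eps_0\gamma}<1-\tfrac32\ell_0 .
\]
\end{assumption}

These conditions can be met by choosing $\beta,\alpha,\kappa,\gamma$ in this order, and they define an open set. They are in force from now on. The letters $c,C$ denote positive absolute constants, which depend neither on $s$ nor on the parameters nor on $b_*$. We write $X\asymp Y$ for $cY\le X\le CY$. The number $b_*$ is decreased finitely many times in the course of the proof.

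\begin{lemma}\label{lem:gains}
The sequences $a_s,b_s,\eps_s,\ell_s$ are positive, less than $b_*$, and decrease to zero. Moreover,
\begin{equation}\label{eq:small}
\ell_s\le\eps_s^4,\qquad \eps_{s+1}\asymp\eps_s^2,\qquad \ell_{s+1}\asymp\ell_s^2 .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:kleinman}, $a_{s+1}=a_s^2/(2\alpha_s)$ and $b_{s+1}=(b_s^2+2a_{s+1})/(2\beta_s)$. Suppose that $0<b_s<b_*$ and $0<a_s\le(b_s/8)^5$. Then $b_s^2/4\le b_{s+1}\le b_s^2$ and $a_s^2/4\le a_{s+1}\le a_s^2\le(b_{s+1}/8)^5$. By induction, these inequalities hold for all $s$. They give $b_s/2\le\eps_s\le b_s$ and $a_s/(2b_s)\le\ell_s\le2a_s/b_s$, and the claims follow.
\end{proof}

All $A_s$ are close to the optimal closed-loop matrix. Hence $\frac{\mathrm d}{\mathrm dt}V^*\le-\frac12\|y\|^2$ along each flow $e^{tA_s}$, and $\|e^{tA_s}\|\le Ce^{-ct}$ for $t\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part (1)]
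The closed loop of $u_0$ is
\[
\ddot y_1+\beta\dot y_1+\alpha y_1=-\gamma z^2,\qquad \dot z=-\kappa(1-y_1)z,
\]
and its linearization is Hurwitz. Let $\Gamma$ solve $\ddot\Gamma+\beta\dot\Gamma+\alpha\Gamma=1$ with $\Gamma(0)=\dot\Gamma(0)=0$. The energy $\dot\Gamma^2+\alpha(\Gamma-1/\alpha)^2$ does not increase, so $\Gamma\ge0$. Variation of constants gives
\[
\int_0^ty_1\dd t'=\int_0^t\bigl(e^{t'A_0}y(0)\bigr)_1\dd t'-\gamma\int_0^t\Gamma(t-t')z(t')^2\dd t'\le C\|y(0)\| .
\]
Therefore $|z(t)|\le|z(0)|\exp(C\kappa\|y(0)\|-\kappa t)$. The solution thus exists for all $t\ge0$ and tends to zero, so $u_0$ is admissible.

We now use the following result \cite[Theorem 2.4, Theorem 4.5(1) and its proof]{EAH}. If $v^*$ is radially unbounded, $h$ and $v^*$ have positive-definite Hessians at the origin, and $u_0$ is admissible, then all $u_s$ are admissible, $v_s$ is smooth and equals the cost of $u_s$, and $v^*\le v_{s+1}\le v_s$. These hypotheses hold here.

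Finally, let $u_s$ be analytic. Complex closed-loop solutions starting near the origin decay exponentially, so the cost integral defines a holomorphic function there. Every real point has a neighborhood that the analytic flow carries into this region in finite time. Hence $v_s$ and $u_{s+1}$ are analytic on $\R^3$.
\end{proof}

The problem and $u_0$ are invariant under $(z,u^2)\mapsto(-z,-u^2)$. By induction, $v_s$ and $u_s^1$ are even in $z$, and $u^2_s$ is odd. Setting $z=0$ in \eqref{eq:GHJB}--\eqref{eq:update} gives \eqref{eq:kleinman}. We can therefore write
\begin{equation}\label{eq:jets}
\begin{gathered}
u_s^1=-\alpha_sy_1-\beta_sy_2-\gamma_s(y)z^2+O(z^4),\qquad u_s^2=-k_s(y)z+O(z^3),\\
v_s=V_s(y)+k_{s+1}(y)z^2+O(z^4),\qquad \partial_{y_2}V_s=2(\alpha_{s+1}y_1+\beta_{s+1}y_2).
\end{gathered}
\end{equation}
Here $k_0=\kappa(1-y_1)$, $\gamma_0=\gamma$, and $\gamma_s=\frac12\partial_{y_2}k_s$ for $s\ge1$. The coefficient of $z^2$ in \eqref{eq:GHJB} yields the closed recursion
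\begin{equation}\label{eq:rec}
-\langle A_sy,\nabla k_{s+1}\rangle+2k_sk_{s+1}=1+k_s^2+2\gamma_s\,\eps_s(y_2+\ell_sy_1).
\end{equation}
At $y=0$ it reads $k_{s+1}(0)=(1+k_s(0)^2)/(2k_s(0))$. Thus $k_s(0)\ge1$ and $k_s(0)\to1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part (2)]
We use the classical argument on shrinking complex domains, which goes back to Kolmogorov \cite{Ko}. Let $|\cdot|_*$ be the Hermitian norm on $\mathbb C^3$ induced by $v^*$. Suppose that $u_s$ is holomorphic and $\|u_s-u^*\|\le\eta|x|_*$ on the ball $|x|_*<r$. If $\eta$ is below an absolute constant, closed-loop solutions in this ball satisfy $|\mathbf x(t)|_*\le e^{-ct}|x|_*$. The identity
\[
v_s(x)-v^*(x)=\int_0^\infty(u_s-u^*)^\top(u_s-u^*)(\mathbf x(t))\dd t
\]
then extends $v_s-v^*$ holomorphically to the ball, with bound $C\eta^2r^2$. For $0<\vartheta\le\frac12$, Cauchy's estimate and the Schwarz lemma give $\|u_{s+1}-u^*\|\le C\vartheta^{-1}\eta^2|x|_*$ for $|x|_*<(1-\vartheta)r$.

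The linear part of $u_s$ tends to $u^*$. So the hypothesis holds with arbitrarily small $\eta=\eta_0$ for some $s=s_0$ and some $r>0$. With $\vartheta=2^{-j-2}$ at step $s_0+j$, the radii stay above $r/2$, and we can take $\eta_{j+1}=C2^j\eta_j^2$. Hence $C2^{j+1}\eta_j=(2C\eta_0)^{2^j}$. Cauchy's estimate gives the claim.
\end{proof}

\section{Solving the GHJB equation near the invariant plane}
On the half-plane $y_1>0$ we use the coordinates
\[
\tau=y_2/y_1,\qquad \rho=\log y_1 .
\]
Fix an ellipse $K=\{V^*\le C\}$ that contains $\{-1\le\tau\le0,\ |\rho|\le3\}$. It is forward-invariant under every $A_s$.

\begin{definition}
A controller has \emph{height} at most $H$ if it extends holomorphically, with norm at most $H$, to $\{(y,z)\in\mathbb C^3:\operatorname{dist}(y,K)<1/H,\ |z|<1/H\}$. The \emph{transversal expansion} of $u_s$ at $y\in K$ is
\[
Z_s(y)=\sup_{t\ge0}\,\exp\Bigl(-\int_0^tk_s(e^{t'A_s}y)\dd t'\Bigr)\ge1 .
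\]
\end{definition}

\begin{lemma}\label{lem:tube}
There is an absolute constant $C_1\ge1$ such that the following holds whenever $u_s$ has height at most $H$, with $H\ge\kappa$, and $y\in K$.
\begin{enumerate}
\item $\log Z_s(y)\le C\log H\cdot\sup_{t\ge0}|k_s(e^{tA_s}y)|$.
\item The VF $v_s$ is holomorphic and bounded by $C$ on the complex set
\[
\bigl\{(y',z):\ \|y'-y\|<H^{-C_1},\ |z|<H^{-C_1}/Z_s(y)\bigr\}.
\]
\item The derivatives of $k_{s+1}$ of order $0,\dots,5$ at $y$ are bounded by $H^CZ_s(y)^2$, and $u_{s+1}$ has height at most $\exp(H^3)$.
\end{enumerate}
\end{lemma}
\begin{proof}
This is shown in Appendix~\ref{app:tube}.
\end{proof}

We compare all large quantities with the sequences
\[
H_0=\kappa^2,\quad H_{s+1}=\exp(H_s^3),\qquad
m_0=\log\kappa,\quad m_{s+1}=e^{m_s/2},\qquad \Pi_s=\exp\bigl(m_s^{2/3}\bigr).
\]
Since $\gamma\le\kappa/\eps_0$, the height of $u_0$ is at most $H_0$. By Lemma~\ref{lem:tube}, the height of $u_s$ is at most $H_s$. Furthermore,
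\begin{equation}\label{eq:large}
\ell_s^{-10}\le m_s\le H_s\le\exp\bigl(\sqrt{m_{s+1}}\bigr),\qquad \log H_s\le\Pi_s,\qquad m_s\ge8T_s .
\end{equation}
For $s=0$ this follows from Assumption~\ref{as:par}. The lower bounds propagate by \eqref{eq:small} and the definitions. The upper bounds propagate because
\[
\log H_{s+1}\le\exp\bigl(3\sqrt{m_{s+1}}\bigr)\le\Pi_{s+1}\le\sqrt{m_{s+2}}.
\]
For each absolute constant $C$ that occurs, we may thus use
\begin{equation}\label{eq:order}
\ell_s^{-C}\le\Pi_s,\qquad \Pi_s^C\le e^{m_s\ell_s/100},\qquad H_s^C\le\Pi_{s+1},\qquad H_s^Ce^{-m_{s+1}/2}\le e^{-m_s}.
\end{equation}
The point of these inequalities is that the crude upper bound $H_s$ is only about one exponential ahead of the lower bound $m_{s+1}$ that we are going to prove.

Next we straighten the planar flow. Let
\[
p_s(\tau)=\alpha_s+\beta_s\tau+\tau^2\ge\tfrac15,\qquad
\Delta_s(\tau)=p_s-p_{s+1}=\eps_s(\tau+\ell_s),\qquad
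\theta_s=\rho+\int_0^\tau\frac{t}{p_s(t)}\dd t .
\]
Along $\dot y=A_sy$ we have $\dot\tau=-p_s$ and $\dot\rho=\tau$. So $\tau$ decreases and $\theta_s$ is constant. At step $s$ we also use the coordinates $(\tau,\theta)$ with $\theta=\theta_s$. The symbols $\partial_\tau,\partial_\rho$ always refer to $(\tau,\rho)$. The $\tau$-derivative at fixed $\theta$ is
\[
D=\partial_\tau-\frac{\tau}{p_s}\partial_\rho,
\]
and $\partial_\theta=\partial_\rho$. On the sets considered, the $C^j$-norms in the different coordinates are uniformly equivalent. Equation \eqref{eq:rec} becomes
\begin{equation}\label{eq:ode}
Dk_{s+1}+\frac{2k_s}{p_s}k_{s+1}=\frac{1+k_s^2+w_s}{p_s},\qquad
w_0=2\gamma e^\rho\Delta_0,\qquad w_s=\Delta_s\,\partial_\tau k_s\quad(s\ge1).
\end{equation}

The next lemma solves \eqref{eq:ode} across a steep sign change of $k_s$. Hypothesis (C2) says that the boundary value is damped before it can be amplified. The function $\sigma$ in (C3) decides the sign of $k_{s+1}$.

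\begin{lemma}\label{lem:cross}
Fix $s\ge0$ and write $m,H,\Pi,p$ for $m_s,H_s,\Pi_s,p_s$. Let $G=[\tau_-,0]\times J$ be a compact rectangle in the coordinates $(\tau,\theta)$, contained in $\{\tau\ge-1,\ |\rho|\le3\}$. Assume the following.
\begin{itemize}
\item[(C1)] On $G$ we have $k_s=-e^W(\tau-\tau_e(\theta))$ and $w_s=e^W\nu$. The functions $W,\nu,\tau_e$ are smooth with $C^3$-norms at most $\Pi^C$, and
\[
W\ge\tfrac34m,\qquad \tau_-+\Pi^{-1}\le\tau_e\le-2\ell_s-\Pi^{-1}.
\]
\item[(C2)] The function
\[
I(\tau,\theta)=-\int_{\tau_e(\theta)}^{\tau}\frac{2k_s(t,\theta)}{p(t)}\dd t\ \ge0
\]
satisfies $I(\tau_-,\theta)\ge4\log Z_s(\tau_-,\theta)$ for all $\theta\in J$.
\item[(C3)] The function $\sigma(\theta)=\frac12+(\nu/p)(\tau_e(\theta),\theta)$ satisfies $\sigma'\le-\Pi^{-1}$ on $J$. It vanishes at a point whose distance from the ends of $J$ is at least $15\ell_s^2$.
\end{itemize}
Then the following statements hold.
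\begin{enumerate}
\item $Z_s^2=e^I$ on $G\cap\{\tau\ge\tau_e\}$.
\item There are $\rho_{s+1}\in J$, at distance at least $14\ell_s^2$ from the ends of $J$, and smooth functions $\psi(\theta)\ge0$ and $r(\tau,\theta)$ such that
\[
k_{s+1}=-e^{I+\psi}\,(\theta-\rho_{s+1}+r)\qquad\text{on }G^+=[-2\ell_s,0]\times J .
\]
\item On $G^+$ we have $I\ge m_{s+1}$, $DI\ge e^{2m/3}$, and
\[
\|\psi\|_{C^1}\le\Pi^C,\qquad \|I+\psi\|_{C^4}\le H^C,\qquad \|r\|_{C^4}\le H^Ce^{-m_{s+1}} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
This is shown in Appendix~\ref{app:cross}.
\end{proof}

\section{Divergence of the controllers}
We now show that the sign change produced by Lemma~\ref{lem:cross} satisfies the hypotheses of the same lemma at the next iteration. A \emph{broken orbit} is a concatenation of finitely many forward orbit segments of the matrices $A_j$, $j\ge0$. Given a number $\rho_s$, with $s\ge1$, put
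\[
Q_s=\bigl\{-2\ell_{s-1}\le\tau\le0,\ |\rho-\rho_s|\le10\ell_{s-1}^2\bigr\}.
\]
Let $E_s$ be the union of all broken orbits that start on the left edge $Q_s\cap\{\tau=-2\ell_{s-1}\}$. For $|\tau|\le2\ell_0$ we have $p_j\ge\frac12$. In this range, therefore,
\begin{equation}\label{eq:drift}
|\theta_j-\rho|\le\tau^2,\qquad\text{and}\qquad |\mathrm d\rho/\mathrm d\tau|\le2|\tau|\ \text{ along broken orbits}.
\end{equation}

\begin{theorem}\label{thm:cascade}
There are numbers $\rho_s$ with $K\supset Q_1\supset Q_2\supset\cdots$, and smooth functions $\Psi_s(\tau,\rho)$ and $r_s(\tau,\rho)$ on $Q_s$, such that the following statements hold for all $s\ge1$.
\begin{itemize}
\item[(P1)] On $Q_s$ we have $k_s=-e^{\Psi_s}(\theta_{s-1}-\rho_s+r_s)$, with
\[
e^{m_s}\le Z_{s-1}^2\le e^{\Psi_s},\qquad \|\Psi_s\|_{C^4}\le\Pi_s,\qquad \|r_s\|_{C^4}\le e^{-m_s/2}.
\]
\item[(P2)] On $Q_s$ we have $\partial_\tau\Psi_s\ge m_s$ and $|\partial_\rho\Psi_s|\le\eps_{s-1}^{-1}\,\partial_\tau\Psi_s$.
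\item[(P3)] On $E_s$ we have $|k_s|\le\exp\Psi_s(-\ell_{s-1},\rho_s)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathcal P(s)$ denote (P1)--(P3). We begin with an observation that serves both the base case and the induction step. Suppose that Lemma~\ref{lem:cross} applies at step $s$, and set $\Psi_{s+1}=I+\psi$ and $r_{s+1}=r$. By \eqref{eq:drift}, $Q_{s+1}\subset G^+$. By \eqref{eq:order}, (P1) holds for $s+1$. Suppose in addition that
\begin{equation}\label{eq:cone}
|\partial_\theta I|\le L\,DI\quad\text{on }G^+,\qquad\text{with } 1\le L\le(4\eps_s)^{-1}.
\end{equation}
Since $|\psi'|\le DI$, we obtain $|\partial_\rho\Psi_{s+1}|\le2L\,DI$ and
\[
\partial_\tau\Psi_{s+1}=DI+\frac{\tau}{p_s}\partial_\rho\Psi_{s+1}\ge(1-8L\ell_s)\,DI\ge\tfrac12DI\ge m_{s+1}.
\]
This is (P2) for $s+1$. At each step it therefore suffices to verify (C1)--(C3), \eqref{eq:cone}, and (P3) for $s+1$.

\medskip
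\noindent\textbf{Base case.} We apply Lemma~\ref{lem:cross} with $s=0$ and $\tau_-=-1$. The gain $k_0=-\kappa(e^\rho-1)$ vanishes on $\rho=0$. Accordingly, define $\tau_e(\theta)<0$ by $\int_0^{\tau_e}t/p_0\dd t=\theta$, and let $J$ be the interval on which $-\frac34\le\tau_e\le-\frac14$. On $G$ we have $\rho=\int_{\tau_e}^\tau|t|/p_0\dd t$, so $|\rho|\le\frac52$. The quotient $(e^\rho-1)/(\tau-\tau_e)$ is $\asymp1$ and has bounded derivatives. Since $\gamma\eps_0\asymp\kappa$, (C1) holds with $W=\log\kappa+O(1)$.

Consider a broken orbit through a point $y=(1,y_2)$ with $-1\le y_2<0$. At this point $V^*<\sqrt3$, whereas $V^*\ge\sqrt3$ on $\{y_1=1,\ y_2\ge0\}$. Hence the orbit never enters $\{y_1>1\}$ afterwards. It follows that
\begin{equation}\label{eq:Zone}
Z_0=1\quad\text{at all later points of such an orbit}.
\end{equation}
In particular, $Z_0(-1,\theta)=1$, and (C2) holds.

By Assumption~\ref{as:par}, $\kappa/(4\eps_0\gamma)=1-\ell_0/\tau_*$ for some $\tau_*\in(\frac13,\frac23)$. On the zero curve, $e^W=\kappa|\tau_e|/p_0$. Hence
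\[
\sigma=\frac12+\frac{2\gamma\eps_0(\tau_e+\ell_0)}{\kappa|\tau_e|}
=\frac12-\frac12\,\frac{1-\ell_0/|\tau_e|}{1-\ell_0/\tau_*}.
\]
As $\mathrm d|\tau_e|/\mathrm d\theta\asymp1$, we get $\sigma'\le-c\ell_0$. The zero of $\sigma$ lies at $|\tau_e|=\tau_*$, which proves (C3). This zero has distance at least $c$ from the ends of $J$, and so does $\rho_1$ by \eqref{eq:zero}. On $G$ we have $|\partial_\theta I|\le C\kappa$, and on $G^+$ we have $DI\ge c\kappa$. So \eqref{eq:cone} holds with $L=C$.

It remains to prove (P3). Along an orbit of $A_j$ with $-1\le\tau\le0$,
\[
|\mathrm d\theta_0/\mathrm d\tau|=|\tau|\,|1/p_0-1/p_j|\le Cb_0|\tau|.
\]
A broken orbit from the left edge of $Q_1$ therefore satisfies $|\theta_0-\rho_1|\le Cb_0|\tau|$ in this range. Thus it stays in $G$ until it crosses $\tau=\tau_e$. Let $(\tau,\theta)$ be one of its points up to the crossing. On the interval $[\frac34\tau,\frac12\tau]\subset[\tau,-\ell_0]$ we have $DI\ge c\kappa$. Hence
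\begin{align*}
2\log Z_0(\tau,\theta)=I(\tau,\theta)&\le I(-\ell_0,\theta)-c\kappa|\tau|\\
&\le\Psi_1(-\ell_0,\rho_1)+Cb_0\kappa|\tau|-c\kappa|\tau|
\le\Psi_1(-\ell_0,\rho_1)-c\kappa\ell_0 .
\end{align*}
By \eqref{eq:Zone}, the resulting bound for $2\log Z_0$ persists after the crossing. Lemma~\ref{lem:tube} gives $|k_1|\le\kappa^CZ_0^2$, and $C\log\kappa\le c\kappa\ell_0$. This proves $\mathcal P(1)$.

\medskip
\noindent\textbf{Induction step $s\mapsto s+1$.} Assume $\mathcal P(s)$. We abbreviate
\[
\eps=\eps_{s-1},\quad \ell=\ell_{s-1},\quad m=m_s,\quad \Pi=\Pi_s,\quad \Psi=\Psi_s,\quad d=\theta_{s-1}-\rho_s+r_s,
\]
so that $k_s=-e^\Psi d$ and $|d|\le1$ on $Q_s$. Integrating (P2) along a segment in $Q_s$ gives
\begin{equation}\label{eq:mono}
\tau'-\tau\ge\frac2\eps|\rho'-\rho|\quad\Longrightarrow\quad
\Psi(\tau',\rho')\ge\Psi(\tau,\rho)+\frac m2(\tau'-\tau).
\end{equation}

\emph{Choice of $G$, and (C1).} In the coordinates $(\tau,\theta)$ we have $d=\theta+\phi(\tau)-\rho_s+r_s$, where $\phi=\theta_{s-1}-\theta_s$ satisfies $\phi(0)=0$ and
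\begin{equation}\label{eq:phi}
\phi'(\tau)=-\frac{\tau\Delta_{s-1}(\tau)}{p_{s-1}p_s}\asymp\eps|\tau|(\tau+\ell)\qquad\text{on }[-\ell,0].
\end{equation}
The orbits of $A_{s-1}$ and $A_s$ are tangent at $\tau=-\ell$. Put
\[
\delta=\frac{2\eps_s(\ell-\ell_s)}{\eps+2\eps_s}\asymp\eps\ell,\qquad
J=\bigl\{\rho_s-\phi(-\ell+\xi):\ \tfrac12\delta\le\xi\le2\delta\bigr\},\qquad \tau_-=-\ell,
\]
and write $\xi(\theta)$ for the parameter of $\theta\in J$. By \eqref{eq:small}, $\delta\ge\ell_s$ and $\delta\ge160\,\ell^2/\eps$. On $J$ we have $|\theta-\rho_s|\le C\eps\ell^3$, so $G\subset Q_s$ by \eqref{eq:drift}.

If $r_s$ were zero, $d$ would vanish at $\tau=-\ell+\xi(\theta)$. By \eqref{eq:phi}, the mean of $\phi'$ between this point and any $\tau\in[-\ell,0]$ is at least $c\eps\ell\delta\ge2\ell^3$. Now $\|r_s\|_{C^4}\le e^{-m/2}$ is negligible compared with every fixed power of $\ell$. The implicit function theorem thus gives a zero $\tau_e(\theta)$ of $d$ that differs from $-\ell+\xi(\theta)$ by at most $e^{-m/3}$ in $C^4$. Moreover,
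\[
d=(\tau-\tau_e)\,\tilde d,\qquad \tilde d\ge\ell^3,\qquad \|\tilde d\|_{C^3}\le\ell^{-C},
\]
where $\tilde d$ is the mean of $Dd$ between $\tau_e$ and $\tau$. By (P1), condition (C1) holds with
\[
W=\Psi+\log\tilde d,\qquad \nu=-\Delta_s\,(\partial_\tau d+d\,\partial_\tau\Psi)/\tilde d .
\]
From \eqref{eq:phi} we also obtain
\begin{equation}\label{eq:dsize}
0\le d\le C\eps\ell^3\ \text{ on }G\cap\{\tau\ge\tau_e\},\qquad d\ge c\eps\ell^3\ge1/m\ \text{ on }G^+ .
\end{equation}

\emph{Verification of (C2).} Let $M_1=\exp\Psi(-\ell+\delta/8,\rho_s)$. By \eqref{eq:mono} and (P3), $|k_s|\le M_1$ on $Q_s\cap\{\tau\le-\ell\}$ and on $E_s$. The forward $A_s$-orbit of a point $(-\ell,\theta)\in G$ stays in $Q_s$ until it reaches the left edge, and afterwards it lies in $E_s$. Lemma~\ref{lem:tube} and \eqref{eq:large} give
\[
\log Z_s(-\ell,\theta)\le CM_1\Pi .
\]
On the part of $G$ where $\delta/4\le\tau+\ell\le\delta/3$, we have $d\le-c\ell^3\delta$. There \eqref{eq:mono} gives $e^\Psi\ge M_1e^{m\delta/16}$. With \eqref{eq:order}, it follows that
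\[
I(-\ell,\theta)\ge c\,\ell^3\delta^2M_1e^{m\delta/16}\ge M_1\Pi^2 .
\]
This proves (C2).

\emph{Verification of (C3).} On the zero curve, $\partial_\tau d=\tau/p_{s-1}+\partial_\tau r_s$ and $\tilde d=\phi'+Dr_s$. By \eqref{eq:phi}, up to an error of at most $e^{-m/4}$ in $C^1(J)$,
\begin{equation}\label{eq:sigma}
\sigma(\theta)=\frac12+\frac{\Delta_s}{\Delta_{s-1}}\bigl(-\ell+\xi(\theta)\bigr)
=\Bigl(\frac12+\frac{\eps_s}{\eps}\Bigr)\Bigl(1-\frac{\delta}{\xi(\theta)}\Bigr).
\end{equation}
Since $\xi'=-1/\phi'$, we have $\sigma'\le-1$. The right-hand side of \eqref{eq:sigma} vanishes at $\xi=\delta$. So $\sigma$ has a zero whose distance from the ends of $J$ is at least
\[
c\,\eps\ell\delta^2\ge c\,\eps^3\ell^3\ge c\,\ell^4/\eps\ge15\ell_s^2 .
\]
Lemma~\ref{lem:cross} therefore applies, and $Q_{s+1}\subset G^+\subset Q_s$.

\emph{Verification of \eqref{eq:cone}.} By (P2) and $\ell\le\eps^4$, we have $D\Psi\ge\frac12\partial_\tau\Psi$. Hence $|\partial_\rho\Psi|\le2\eps^{-1}D\Psi$ and $|\partial_\rho d|\le2\le4m^{-1}D\Psi$. For $(\tau,\theta)\in G^+$, \eqref{eq:dsize} gives
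\[
|\partial_\theta I|=\Bigl|\int_{\tau_e}^\tau\frac{2e^\Psi}{p_s}\,(d\,\partial_\rho\Psi+\partial_\rho d)\dd t\Bigr|
\le\frac C\eps\,d(\tau,\theta)\int_{\tau_e}^\tau e^\Psi D\Psi\dd t\le\frac C\eps\,DI(\tau,\theta).
\]
Since $\eps_s\le C\eps^2$, this is \eqref{eq:cone}.

\emph{Verification of (P3).} Consider a broken orbit from the left edge of $Q_{s+1}$. As long as $\tau\ge-2\ell$, \eqref{eq:drift} gives $|\rho-\rho_{s+1}|\le3\tau^2$ and $|\rho-\rho_s|\le5\ell^2$. So the orbit stays in $Q_s$ until it reaches the left edge, and then it lies in $E_s$. Let
\[
M_2=\exp\Psi\bigl(-\tfrac74\ell_s,\rho_{s+1}\bigr).
\]
On the first part of the orbit, $-\frac74\ell_s-\tau\ge|\tau|/8\ge6\tau^2/\eps$. Hence \eqref{eq:mono} gives $|k_s|\le M_2$ there. It also gives $\exp\Psi(-\ell,\rho_s)\le M_2$. By (P3) for $s$, we conclude that $|k_s|\le M_2$ on all of $E_{s+1}$. This set is forward-invariant under $A_s$, so Lemma~\ref{lem:tube} yields
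\[
|k_{s+1}|\le\exp(CM_2\Pi)\qquad\text{on }E_{s+1}.
\]
On the other hand, follow the $A_s$-orbit through $(\tau,\rho)=(-\ell_s,\rho_{s+1})$ over the range $-\frac32\ell_s\le\tau\le-\ell_s$. There $e^\Psi\ge M_2e^{m\ell_s/8}$ by \eqref{eq:mono}. Together with \eqref{eq:dsize}, \eqref{eq:order} and $\Psi_{s+1}\ge I$, this gives
\[
\Psi_{s+1}(-\ell_s,\rho_{s+1})\ge c\,\ell_s\,\eps\ell^3M_2\,e^{m\ell_s/8}\ge M_2\Pi^2 .
\]
Thus (P3) holds for $s+1$, and the induction is complete.
\end{proof}

Theorem~\ref{thm:cascade} shows that the Hessians are unbounded. To pass to the controllers, we use that the gain has size about $Z^2$, while the expansion \eqref{eq:jets} is accurate in a layer of width about $1/Z$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part (3)]
The boxes $Q_s$ shrink to a point $\bar y$. Put $\bar x=(\bar y,0)$. Fix $s\ge1$ and write $H=H_{s-1}$ and $\ell=\ell_{s-1}$. The set
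\[
Q_s'=Q_s\cap\{\rho-\rho_s\ge5\ell^2\}
\]
has area at least $c\ell^3\ge1/H$. Let $y\in Q'_s$ and $Z=Z_{s-1}(y)$. By \eqref{eq:drift}, $\theta_{s-1}-\rho_s\ge\ell^2$ at $y$. So (P1) gives
\[
|k_s(y)|\ge\tfrac12\ell^2Z^2\ge Z^2/H,\qquad Z\ge e^{m_s/2}.
\]
By Lemma~\ref{lem:tube}, the even function $v_{s-1}(y,\cdot)$ is holomorphic and bounded by $C$ for $|z|<H^{-C_1}/Z$. For $|z|\le z_*:=H^{-2C_1-1}/Z$, Cauchy's estimates give
\[
|u_s^2(y,z)+k_s(y)z|\le CH^{4C_1}Z^4|z|^3\le CH^{-2}Z^2|z|\le\tfrac12|k_s(y)z| .
\]
Hence $|u_s^2(y,z)|\ge H^{-C}Z$ for $z_*/2\le z\le z_*$. For large $s$, all these points $(y,z)$ lie in $U$. For $1<q<\infty$, integration in $z$ and then in $y$, together with \eqref{eq:large}, gives
\[
\|u_s\|_{L^q(U)}\ge H^{-C}\exp\Bigl(\frac{q-1}{2q}\,m_s\Bigr)\ge\exp\Bigl(\frac{q-1}{2q}\,m_s-C\sqrt{m_s}\Bigr).
\]
For $q=\infty$ the same bound holds with the factor $\frac12$. The right-hand side eventually exceeds $m_s\ge8T_s$. Since $\|u^*\|_{L^q(U)}$ is a fixed number, the claim follows.
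\end{proof}

\section{Conclusion and outlook}
The controllers of exact PI can diverge for a linear-quadratic problem with a polynomial, globally stabilizing initial feedback, even though they converge doubly exponentially near the origin. So analyticity of the data, of $u_0$ and of $v^*$ cannot replace the bounds \eqref{eq:bounds}, even for convex problems. Appending decoupled linear-quadratic subsystems gives the same conclusion in every state dimension $N\ge3$. Restricting the computation to nested invariant domains, as in \cite{LPC,EAH}, does not change the iterates. It can avoid this divergence only if $\bar x$ is excluded from the interior of the limiting domain.

The theorem has three limitations. First, the divergence takes place in thin layers that accumulate at one point. We have not determined the pointwise limit of $v_s$, or the pointwise behavior of $u_s$, away from $U_0$ and the plane $z=0$. Second, the initial feedbacks form an open set only within the family \eqref{eq:u0}, and the proof does not cover perturbations that break the reflection symmetry. Third, the required gain $\kappa$ is very large, and we have not tried to reduce it.

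The most interesting remaining question is whether analytic problems with an analytic $v^*$ also allow the values to stall above the optimum. It is also open whether the divergence can occur with two states or with a single input.

\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:tube}}\label{app:tube}
Let $\hat y(t)=e^{tA_s}y\in K$ and $Z=Z_s(y)$.

\medskip\noindent\textbf{Part (1).} Cauchy's estimates give $|k_s|\le H^2$ and $\|\nabla k_s\|\le CH^3$ within distance $1/(2H)$ of $K$. Since $k_s(0)\ge1$ and $\|\hat y(t)\|\le Ce^{-ct}$, we have $k_s(\hat y(t))\ge\frac12$ for $t\ge C\log H$. This proves Part (1). It also shows that
\begin{equation}\label{eq:lin}
\exp\Bigl(-\int_0^tk_s(\hat y)\dd t'\Bigr)\le H^CZe^{-t/2}\qquad\text{for all }t\ge0 .
\end{equation}

\noindent\textbf{Part (2).} Let $\varrho=H^{-C_1}$. Consider a complex closed-loop solution $(\hat y+\eta,z)$ with $\|\eta(0)\|<\varrho$ and $|z(0)|<\varrho/Z$. While $\|\eta\|,|z|\le1/(2H)$, the parity of $u_s$ and Cauchy's estimates give
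\[
\dot\eta=A_s\eta+O(H^3|z|^2),\qquad \dot z=-\bigl(k_s(\hat y)+\chi\bigr)z,\qquad |\chi|\le CH^3\|\eta\|+CH^4|z|^2 .
\]
Take the maximal time interval on which $\|\eta\|,|z|\le1/(2H)$ and $\int_0^t|\chi|\le1$. On it, \eqref{eq:lin} and variation of constants yield successively
\[
|z(t)|\le H^C\varrho\,e^{-t/2},\qquad \|\eta(t)\|\le H^C\varrho\,e^{-ct},\qquad \int_0^t|\chi|\le H^C\varrho,
\]
with $C$ independent of $C_1$. For large $C_1$ these bounds strictly improve the defining ones, so the interval is $[0,\infty)$. The state and the control are then bounded by $Ce^{-ct}$. The integral of $x^\top x+u_s^\top u_s$ along the solution therefore converges uniformly and is bounded by $C$. It is holomorphic in the initial state and equals $v_s$ at real points.

\medskip\noindent\textbf{Part (3).} The bound for $k_{s+1}=\frac12\partial_z^2v_s(\cdot,0)$ and its derivatives follows from Part (2) and Cauchy's estimates. Likewise, $\|u_{s+1}\|\le CH^{C_1}Z$ on the set in Part (2) with both radii halved. Part (1) gives $\log Z\le CH^2\log H$ for every $y\in K$. Hence $u_{s+1}$ has height at most $\exp(H^3)$. \qed

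\subsection{Proof of Lemma~\ref{lem:cross}}\label{app:cross}
\noindent\textbf{Part (1).} The forward orbit of $(\tau,\theta)$ reaches $(\tau',\theta)$, for $\tau_-\le\tau'\le\tau$, with
\[
-2\int k_s\dd t=I(\tau,\theta)-I(\tau',\theta).
\]
For $\tau\ge\tau_e$, the maximum of this expression is $I(\tau,\theta)$, attained at $\tau'=\tau_e$. Beyond $\tau_-$, the left-hand side is at most $I(\tau,\theta)-I(\tau_-,\theta)+2\log Z_s(\tau_-,\theta)$. By (C2), this does not exceed $I(\tau,\theta)$.

\medskip\noindent\textbf{Parts (2) and (3).} By (C1), $DI=2e^W(\tau-\tau_e)/p$ and $I\ge ce^{3m/4}(\tau-\tau_e)^2$. With \eqref{eq:order}, this gives $DI\ge e^{2m/3}$ on $G^+$, and
\begin{equation}\label{eq:Ilow}
I\ge m_{s+1}\qquad\text{wherever }|\tau-\tau_e|\ge\Pi^{-C}.
\end{equation}
Let $S=(1+k_s^2+w_s)/p$. Since $u_s$ has height at most $H$, the $C^6$-norms of $k_s$ and $S$ are at most $H^C$. On the zero curve $|Dk_s|\ge1$, so the $C^5$-norms of $\tau_e$ and $I$ are also at most $H^C$. Equation \eqref{eq:ode} says that $D(e^{-I}k_{s+1})=e^{-I}S$. Hence
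\begin{equation}\label{eq:F}
F(\theta):=(e^{-I}k_{s+1})(0,\theta)=(e^{-I}k_{s+1})(\tau_-,\theta)+\int_{\tau_-}^0e^{-I}S\dd\tau .
\end{equation}

We evaluate $F$ by Laplace's method \cite{Ol}, keeping two derivatives in $\theta$. By Lemma~\ref{lem:tube}, (C2), \eqref{eq:Ilow} and \eqref{eq:order}, the boundary term in \eqref{eq:F} has $C^2$-norm at most $H^Ce^{-m_{s+1}/2}\le e^{-m}$. Choose $\xi_0=\Pi^{-C}\le\Pi^{-1}$ so small that
\[
\mathcal E(\xi,\theta)=\exp\bigl(W(\tau_e+\xi,\theta)-W(\tau_e,\theta)\bigr)
\]
lies in $[e^{-1},e]$ for $|\xi|\le\xi_0$. By \eqref{eq:Ilow}, the part $|\tau-\tau_e|\ge\xi_0$ of the integral also has $C^2$-norm at most $e^{-m}$.

In the remaining part, substitute $\tau=\tau_e+\xi$ with $\xi=\zeta\Lambda^{-1/2}$ and $\Lambda(\theta)=e^{W(\tau_e,\theta)}\ge e^{3m/4}$. Then $I=\zeta^2B(\xi,\theta)$, where
\[
B(\xi,\theta)=\int_0^1\frac{2t\,\mathcal E(t\xi,\theta)}{p(\tau_e+t\xi)}\dd t\ge c,\qquad B(0,\theta)=\frac1{p(\tau_e)},
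\]
and the integral becomes
\[
\Lambda^{1/2}\int_{|\zeta|\le\xi_0\Lambda^{1/2}}e^{-\zeta^2B}\;\frac{\zeta^2\mathcal E^2+\mathcal E\nu+\Lambda^{-1}}{p}\dd\zeta .
\]
As functions of $(\xi,\theta)$, the quantities $B,\mathcal E,\nu,1/p$ and $\log\Lambda$ have $C^3$-norms at most $\Pi^C$. Replace them by their values at $\xi=0$ and drop the term $\Lambda^{-1}$. This changes the integrand, and its first two $\theta$-derivatives at fixed $\zeta$, by at most
\[
\Pi^C\Lambda^{-1/2}(1+|\zeta|)^Ce^{-c\zeta^2}.
\]
At the limits of integration $\zeta^2\ge e^{m/2}$. So the Gaussian tails, and the terms that arise from differentiating the limits, contribute at most $e^{-m}$ to the $\zeta$-integral. For constants $p>0$ and $\nu$,
\[
\int_\R e^{-\zeta^2/p}\,\frac{\zeta^2+\nu}{p}\dd\zeta=\sqrt{\pi p}\,\Bigl(\frac12+\frac\nu p\Bigr).
\]
Since $\Pi^Ce^{-3m/8}\le\frac12e^{-m/4}$, we conclude that
\[
F=\sqrt{\pi p(\tau_e)\Lambda}\;\tilde\sigma,\qquad \|\tilde\sigma-\sigma\|_{C^2(J)}\le e^{-m/4}.
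\]

By (C3), $\tilde\sigma'\le-1/(2\Pi)$. Let $\theta^0$ be the zero of $\sigma$. Then $\tilde\sigma$ has exactly one zero $\rho_{s+1}$, and
\begin{equation}\label{eq:zero}
|\rho_{s+1}-\theta^0|\le2\Pi e^{-m/4}\le\ell_s^2 .
\end{equation}
The quotient $-\tilde\sigma/(\theta-\rho_{s+1})$ is at least $1/(2\Pi)$ and has $C^1$-norm at most $\Pi^C$. Hence
\[
F=-(\theta-\rho_{s+1})\,e^{\psi},\qquad \psi\ge0,\qquad \|\psi\|_{C^1}\le\Pi^C .
\]

For the higher derivatives we return to the definition of $F$ in \eqref{eq:F}. Lemma~\ref{lem:tube} and Part (1) give $\|F\|_{C^5}\le H^C$. Therefore
\[
e^{\psi(\theta)}=-\int_0^1F'\bigl(\rho_{s+1}+t(\theta-\rho_{s+1})\bigr)\dd t
\]
has $C^4$-norm at most $H^C$. As $e^\psi\ge1$, the same holds for $\psi$ and $e^{-\psi}$. Finally, $e^{-I}k_{s+1}=F-\int_\tau^0e^{-I}S\dd t$. This is the asserted formula with
\[
r=e^{-\psi}\int_\tau^0e^{-I}S\dd t ,
\]
and \eqref{eq:Ilow} gives $\|r\|_{C^4(G^+)}\le H^Ce^{-m_{s+1}}$. \qed

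\end{document}
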